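\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,times}
\usepackage[margin=0.9in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{The Price of Missing Time Stamps in Bandit Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In bandit learning with unknown delays, a report names the arm and its loss, but not the slot in which the arm was played. This paper determines how much the missing time stamp can cost. Consider $T$ slots, total delay $D$, and two arms whose mean losses never differ by more than $\eps$. The minimax regret is of order $\min\{\eps T,\sqrt T+\eps\sqrt D\}$ with time stamps, and $\min\{\eps T,\sqrt T+\sqrt{\eps D}\}$ without them. This holds up to logarithmic factors, once $T$ and $D$ exceed polynomials in $1/\eps$. Removing the stamps can thus raise the regret from about $T^{1/2}$ to $T^{2/3}$, even against an oblivious adversary. Conversely, every structured bandit problem with information ratio $\Gamma$ (in total variation) admits regret $\tilde{\cal O}(\sqrt{\Gamma T}+\Gamma^{1/4}\sqrt{\eps D})$ without stamps. If no delay exceeds $\bar d$, it also admits $\tilde{\cal O}(\sqrt{\Gamma T}+\eps\sqrt{\bar dT})$, which is the rate for a known constant delay $\bar d$.
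\end{abstract}

\section{Introduction}

In online experiments, recommendation and distributed computing, the outcome of a decision often arrives long after the decision is made. Most of the theory assumes that a late outcome carries a time stamp. The learner can then look up the probability with which it chose the arm, and weight the outcome accordingly.

Li, Chen and Giannakis \cite{li} dropped this assumption. Their learner sees only the arm and the loss. With $K$ arms, total delay $D$ and maximum delay $\bar d$, their DEXP3 algorithm has regret $\tilde{\cal O}(\sqrt{K\bar d(T+D)})$, well above what is possible with stamps. This raises a basic question: \emph{does a missing time stamp make learning harder, or only harder to analyze?} The learner knows its own past actions, and may vary its sampling probabilities on purpose to tell fresh reports from old ones. A lower bound has to defeat every such scheme.

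We show that stamps have a real value, already in a two-armed test with a small effect size. We also prove a general upper bound that this example attains. Together they show that, in the worst case, losing the stamps acts like multiplying the total delay by $\sqrt\Gamma/\eps$, the ratio of the noise level to the effect size.

\subsection{Related works}

\textbf{Delays with time stamps.} Generic reductions appear in \cite{joulani13}. For $K$ arms, the works \cite{cesa16,thune19,zimmert} led to the regret ${\cal O}(\sqrt{KT}+\sqrt{D\ln K})$. Additive delay terms are also known for semi-bandits, linear bandits and Markov decision processes \cite{hoeven}, and for convex losses \cite{ryab}.

\textbf{Delays without time stamps.} The approach of \cite{li} was extended to multiple plays \cite{odeyomi} and to strongly convex losses \cite{wan21}. Unstamped reports with i.i.d.\ rewards are considered in \cite{han}. Lower bounds beyond the stamped ones are known for composite anonymous feedback \cite{cesa18,wan22}, where losses are summed and the arm is hidden as well. We know of no earlier lower bound that isolates the time stamp, and of no upper bound in the model of \cite{li} that covers general loss structures and depends on the delays only through $D$.

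\textbf{Tools.} Losses with a small range were studied in \cite{gerch,thune18}; in \cite{gerch}, noise common to all arms hides the gap. Our lower bound also borrows the idea of noise at all time scales from \cite{dekel}. The information ratio is due to \cite{russo}. Its use for adversarial problems through minimax duality follows \cite{bubeck,lattimore}.

\subsection{Contributions}

\textbf{c1)} For two arms within $\eps$ of each other, every algorithm without stamps has regret $\Omega(\min\{\eps T,\sqrt{\eps D}\})$ (Theorem \ref{th.low}). This separates the stamped and unstamped models by a polynomial factor.

\textbf{c2)} Every problem with information ratio $\Gamma$ admits regret $\tilde{\cal O}(\sqrt{\Gamma T}+\Gamma^{1/4}\sqrt{\eps D})$ without stamps and without a bound on individual delays (Theorem \ref{th.total}). This matches c1). The main tool is that near-optimal sampling distributions can always be chosen with polylogarithmic quadratic variation (Lemma \ref{le.steady}).

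\textbf{c3)} When delays are constrained only through their maximum, the stamped rate is attainable without stamps (Theorem \ref{th.max}). The separation is therefore caused by delays far above the average.

\textbf{Notational conventions.} $\Delta_K$ is the probability simplex, and $|w|$ is the sum of the entries of a nonnegative array. $\TV$ is total variation distance. For nonnegative measures, $H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$; it is jointly convex and subadditive, and $\TV^2\le H^2\le\mathrm{KL}$ for probability measures. We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$. We set $\Lambda=\ln(2KT)$, and $\tilde{\cal O},\tilde\Theta$ hide powers of $\Lambda$. Finally, $0/0=0$, and $x/0=\infty$ for $x>0$.

\section{Problem statements}

\subsection{Structured bandits}

There are $K\ge2$ arms and a finite set of observations. An observation specifies a loss in $[0,1]$, and may carry side information. A \emph{model} $M$ assigns to each arm $a$ a distribution $M(a)$ over observations. Its mean loss is $l_M(a)$, and $l_M(p)=\sum_ap(a)l_M(a)$. A \emph{problem} is a convex set $\cM$ of models, known to the learner.

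Nature fixes $M_1,\dots,M_T\in\cM$ in advance. In slot $t$ the learner plays $a_t$, which generates $y_t\sim M_t(a_t)$. With $a^*$ minimizing $\sum_tl_{M_t}(a)$, the regret is
\[
\mathrm{Reg}_T=\E\sum_{t=1}^T\big(l_{M_t}(a_t)-l_{M_t}(a^*)\big).
\]

\begin{assumption}[range]\label{as.1}
For some $\eps\in(0,1]$, all $M\in\cM$ and all arms satisfy $|l_M(a)-l_M(a')|\le\eps$.
\end{assumption}

\begin{assumption}[information ratio]\label{as.2}
There is $\Gamma\ge1$ with the following property. For all $q\in\Delta_K$ and $M_1,\dots,M_K\in\cM$, with $\bar M=\sum_iq(i)M_i$, some $p\in\Delta_K$ satisfies
\[
l_{\bar M}(p)-\sum_iq(i)l_{M_i}(i)\le\Big(\Gamma\sum_{i,a}q(i)p(a)\,\TV\big(M_i(a),\bar M(a)\big)^2\Big)^{1/2}.
\]
\end{assumption}

Assumption \ref{as.1} always holds with $\eps=1$. Assumption \ref{as.2} is the information ratio of \cite{russo} before Pinsker's inequality is applied. It always holds with $\Gamma=K$. It holds with $\Gamma=r$ if the mean loss vectors lie in an $r$-dimensional subspace, as in linear bandits. To see this, take $p=q$ as in \cite{russo}, and apply $\mathrm{tr}(A)^2\le\mathrm{rank}(A)\|A\|_F^2$ to $A_{ia}=\sqrt{q(i)q(a)}\,(l_{\bar M}(a)-l_{M_i}(a))$.

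Our main example is ${\cal B}_\eps$: two arms with losses in $\{0,1\}$, whose means are arbitrary but differ by at most $\eps$. Here $\Gamma=2$.

\subsection{Delayed reports with and without stamps}

Nature also fixes in advance delays $d_t\ge0$ with $t+d_t\le T$. The models and delays together form an \emph{instance}. As in \cite{li}, at the end of slot $t$ the learner receives the multiset of \emph{reports} $\{(a_s,y_s):s+d_s=t\}$. It remembers its own actions.

Let ${\cal R}(T,D)$ be the minimax regret over instances with $\sum_td_t\le D$. Let ${\cal R}^{\max}(T,\bar d)$ be the minimax regret over instances with $\max_td_t\le\bar d$. Let ${\cal R}^{\rm st}(T,D)$ be the analogue of ${\cal R}(T,D)$ when each report also shows $s$.

\textbf{Why can a missing stamp hurt?} Suppose arm 1 used to be played often and is now played rarely. Old reports then form a larger share of arm 1's data than of arm 2's. If both arms had high losses in those old slots, arm 1 looks worse than it is. This is Simpson's paradox. The bias scales with the common level of the losses, which is of order one, while the signal is of order $\eps$.

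\section{Steady sampling for unknown delays}\label{sec.sbs}

The learner has finitely many deterministic policies. By the minimax theorem, it therefore suffices to give, for each finitely supported prior on instances, a policy with small expected regret. We fix such a prior, so that $a^*$ is random. Our policies use only the \emph{record}, which consists of the reports received so far and their arrival times.

A pair $(p,w)\in\Delta_K\times\mathbb R_+^{K\times K}$ is a \emph{$V$-certificate} for $q\in\Delta_K$ if
\begin{equation}\label{eq.cert}
l_{M_0}(p)-\sum_iq(i)l_{M_i}(i)\le\sum_{i,a}w(i,a)\,\TV\big(M_i(a),M_0(a)\big)\qquad\forall M_0,\dots,M_K\in\cM
\end{equation}
and $\sum_{i,a}w(i,a)^2/(q(i)p(a))\le V$. The Cauchy--Schwarz inequality then gives $|w|\le\sqrt V$. The ratio $w(i,a)/(q(i)p(a))$ plays the role of an importance weight. Certificates are a variant of exploration by optimization \cite{lg,foster}.

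An arbitrary choice of certificates can jump when $q$ moves slightly, and each jump distorts all outstanding reports. Lemma \ref{le.steady} below provides a \emph{steady rule} that limits such movement.

Steady batched sampling (SBS, Algorithm \ref{alg.1}) adds two devices to this rule. It changes its sampling distribution only when few reports are outstanding. It also lets the probability of an arm decay only slowly, so that old reports cannot swamp an arm that is now rarely played.

\begin{algorithm}[h]
\caption{SBS}\label{alg.1}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\lambda=2\sqrt\Gamma/\eps$ and $\kappa=(T+2\lambda D)^{-1/2}$.
\For{blocks $k=0,1,\dots$, where block $k$ starts in slot $t_k$}
\State Let $q_k$ be the posterior of $a^*$ given the record.
\State Obtain $(p_k,w_k)$ from $q_0,\dots,q_k$ by the steady rule.
\State Set $z_k(a)=\max\big\{p_k(a),\ \max_{j<k}\frac{p_j(a)}{2+\kappa(t_k-t_j)}\big\}$ and $\rho_k=z_k/|z_k|$.
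\State Draw arms independently from $\rho_k$. End the block after its $b$th slot, for the first $b$ at which at most $b/\lambda$ reports are outstanding.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Random refreshing for bounded delays}\label{sec.rrs}

If all delays are at most $\bar d$, contaminated reports can be avoided by waiting. The waiting periods must be random, since otherwise nature could hide the gap in them. Random update times were used for a similar purpose in \cite{cesa18}.

Randomly refreshed sampling (RRS) cuts time into periods of $\bar d$ slots. The first period starts block $0$. At the start of each later period, a fair coin is tossed and added to the record, and heads starts a new block. At the start of block $k$, RRS computes $q_k$ and $(p_k,w_k)$ as in SBS. It then draws arms independently from $p_k$ throughout the block.

\section{Regret analysis}

\subsection{From certificates to virtual slots}

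\begin{lemma}\label{le.cert}
Under Assumption \ref{as.2}, every $q\in\Delta_K$ has a $9\Gamma$-certificate.
\end{lemma}
\begin{proof}See Appendix \ref{ap.cert}.\end{proof}

Let $T'$ be the least power of two exceeding $T$. Set $L=1+\log_2T'$ and $\Gamma'=18L\Gamma$. A \emph{dyadic pair} is $J=[u,u']$ with $u=i2^j$ and $u'=(i+1)2^j<T'$, for integers $i,j\ge0$. For a sequence $(p_k)$, put $H_J=H(p_u,p_{u'})$.

\begin{lemma}[steady rule]\label{le.steady}
Under Assumption \ref{as.2}, there is a rule that maps each sequence $q_0,\dots,q_k$, $k<T'$, to a $\Gamma'$-certificate $(p_k,w_k)$ for $q_k$, and has the following property. If $(q_k)$ is a finitely supported random sequence with $\PP(a^*=\cdot\mid q_0,\dots,q_k)=q_k$ for all $k$, then
\[
\cV:=\sum_JH_J^2\qquad\text{and}\qquad X:=\max_k\frac{|w_k(a^*,\cdot)|}{q_k(a^*)}
\]
satisfy $\E[\cV+X/\sqrt\Gamma]\lesssim\Lambda^4$.
\end{lemma}
\begin{proof}See Appendix \ref{ap.steady}.\end{proof}

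Following \cite{joulani16,li}, we number the reports $\tau=1,\dots,T$ in order of arrival and call $\tau$ a virtual slot. Simultaneous reports are listed in uniformly random order, and the resulting order of slots is treated as part of the hidden instance. Let $\cF_\tau$ be the record just before the content of report $\tau$ is read. Let $\tilde q_\tau$ be the posterior of $a^*$ at that time. Let $I_\tau$ be the mutual information between $a^*$ and report $\tau$, under the conditional law given $\cF_\tau$. The chain rule gives
\begin{equation}\label{eq.info}
\E\sum_\tau I_\tau\le\ln K .
\end{equation}

The record does not depend on a draw until that draw is reported. Hence, given $\cF_\tau$ and the instance, report $\tau$ consists of $a\sim\rho'$ and $y\sim M(a)$. Here $\rho'$ and $M$ are the sampling distribution and the model of the slot in which it was played. Both may be hidden from the learner.

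\begin{lemma}[one report]\label{le.one}
Let Assumption \ref{as.1} hold. Let $q,p,w,\rho$ be $\cF_\tau$-measurable, where $(p,w)$ is a $\Gamma'$-certificate for $q$, and $\rho\in\Delta_K$ satisfies $\rho\ge p/2$. Then
\[
\E\big[l_M(p)-l_M(a^*)\mid\cF_\tau\big]\le5\sqrt{\Gamma'I_\tau}+2\eps\,\TV(q,\tilde q_\tau)+\E\Big[\sum_ag(a)\,|\rho'(a)-\rho(a)|\Bigm|\cF_\tau\Big],
\]
where $g(a)=\frac{w(a^*,a)}{q(a^*)\rho(a)}+\frac{\sum_iw(i,a)}{\rho(a)}+2$.
\end{lemma}
\begin{proof}See Appendix \ref{ap.one}.\end{proof}

The three terms are the costs of bandit feedback, of an outdated posterior, and of the missing stamp. The last one carries no factor $\eps$.

\subsection{Upper bounds}

Assumptions \ref{as.1} and \ref{as.2} are in force in this subsection.

\begin{theorem}\label{th.total}
For all $T\ge1$ and $D\ge0$,
\[
{\cal R}(T,D)\lesssim\Lambda^6\big(\sqrt{\Gamma T}+\Gamma^{1/4}\sqrt{\eps D}\big).
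\]
\end{theorem}
\begin{proof}See Appendix \ref{ap.total}.\end{proof}

\begin{theorem}\label{th.max}
For all $1\le\bar d\le T$,
\[
{\cal R}^{\max}(T,\bar d)\lesssim\Lambda^2\big(\sqrt{\Gamma T}+\eps\sqrt{\bar dT}\big).
\]
\end{theorem}
\begin{proof}See Appendix \ref{ap.max}.\end{proof}

For comparison we need the stamped rate. Bounds of this additive form are familiar \cite{zimmert,hoeven}; we include a proof to obtain the dependence on $\eps$.

\begin{proposition}\label{pr.st}
${\cal R}^{\rm st}(T,D)\lesssim\Lambda^2(\sqrt{\Gamma T}+\eps\sqrt D)$.
\end{proposition}
\begin{proof}See Appendix \ref{ap.st}.\end{proof}

\subsection{A matching lower bound}

\begin{theorem}\label{th.low}
There are universal constants $c,C>0$ such that the following holds for ${\cal B}_\eps$, $\eps\in(0,1]$. If
\begin{equation}\label{eq.large}
W_0:=\min\big\{T,\sqrt{D/\eps}\big\}\ge C\eps^{-3}\ln(2/\eps),
\end{equation}
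then ${\cal R}(T,D)\ge c\,\eps W_0=c\min\{\eps T,\sqrt{\eps D}\}$.
\end{theorem}
\begin{proof}See Appendix \ref{ap.low}.\end{proof}

In the proof, nature first makes the learner favor arm 1 and then arm 2, and withholds a fraction of order $\eps$ of the reports from both phases. During a final test phase it releases them, together with younger reports of every dyadic age. In all withheld slots the two arms have the same mean loss, and this common level is random. Whatever sampling frequencies the learner chooses, a telescoping identity shows that the gap between the arms can be cancelled by a statistically invisible change of these levels.

\begin{corollary}\label{co.two}
For ${\cal B}_\eps$, under \eqref{eq.large},
\[
{\cal R}(T,D)=\tilde\Theta\big(\min\{\eps T,\ \sqrt T+\sqrt{\eps D}\}\big),\qquad
{\cal R}^{\rm st}(T,D)=\tilde\Theta\big(\min\{\eps T,\ \sqrt T+\eps\sqrt D\}\big).
\]
\end{corollary}
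\begin{proof}See Appendix \ref{ap.cor}.\end{proof}

For example, take $\eps=T^{-1/3}\ln T$ and $D=\eps T^2$ with $T$ large. With stamps the regret is $\tilde{\cal O}(\sqrt T)$. Without them it is $\Theta(\eps T)=\tilde\Theta(T^{2/3})$, so no algorithm beats random guessing by more than a constant factor.

\begin{remark}
Put $S=\Gamma/\eps^2$. Theorem \ref{th.total} reads ${\cal R}/\eps=\tilde{\cal O}(\sqrt{ST}+S^{1/4}\sqrt D)$, against $\tilde{\cal O}(\sqrt{ST}+\sqrt D)$ with stamps. Since ${\cal B}_\eps$ realizes every $S\ge2$, the exponent $1/4$ is sharp. We do not claim that the dependence on $\Gamma$ is sharp at fixed $\eps$, or that every problem attains the bound. In particular, the proof of Theorem \ref{th.low} uses that there are exactly two arms.
\end{remark}

\section{Conclusions}

Time stamps carry information that no sampling scheme can fully replace. Without them, the worst-case cost of a total delay $D$ is that of a stamped delay $D\sqrt\Gamma/\eps$, and two close arms already attain it. Under a bound on the maximum delay alone, the stamped rate remains attainable.

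Our upper bounds are statements about minimax values. They assume that $D$ or $\bar d$ is known, and they do not give efficient algorithms. The logarithmic factors, and the range of small $T$ and $D$ excluded by \eqref{eq.large}, remain open.

\begin{thebibliography}{99}\small
\bibitem{bubeck} S. Bubeck, O. Dekel, T. Koren, and Y. Peres, ``Bandit convex optimization: $\sqrt T$ regret in one dimension,'' COLT, 2015.
\bibitem{cesa18} N. Cesa-Bianchi, C. Gentile, and Y. Mansour, ``Nonstochastic bandits with composite anonymous feedback,'' COLT, 2018.
\bibitem{cesa16} N. Cesa-Bianchi, C. Gentile, Y. Mansour, and A. Minora, ``Delay and cooperation in nonstochastic bandits,'' COLT, 2016.
\bibitem{dekel} O. Dekel, J. Ding, T. Koren, and Y. Peres, ``Bandits with switching costs: $T^{2/3}$ regret,'' STOC, 2014.
\bibitem{foster} D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan, ``On the complexity of adversarial decision making,'' arXiv:2206.13063, 2022.
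\bibitem{gerch} S. Gerchinovitz and T. Lattimore, ``Refined lower bounds for adversarial bandits,'' NeurIPS, 2016.
\bibitem{han} Z. Han, ``Regret without optimal-arm feedback under reward-dependent delays,'' arXiv:2611.11494, 2026.
\bibitem{hoeven} D. van der Hoeven, L. Zierahn, T. Lancewicki, A. Rosenberg, and N. Cesa-Bianchi, ``A unified analysis of nonstochastic delayed feedback for combinatorial semi-bandits, linear bandits, and MDPs,'' COLT, 2023.
\bibitem{joulani13} P. Joulani, A. Gy\"orgy, and C. Szepesv\'ari, ``Online learning under delayed feedback,'' ICML, 2013.
\bibitem{joulani16} P. Joulani, A. Gy\"orgy, and C. Szepesv\'ari, ``Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms,'' AAAI, 2016.
\bibitem{lattimore} T. Lattimore, ``Improved regret for zeroth-order adversarial bandit convex optimisation,'' arXiv:2006.00475, 2020.
\bibitem{lg} T. Lattimore and A. Gy\"orgy, ``Mirror descent and the information ratio,'' COLT, 2021.
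\bibitem{li} B. Li, T. Chen, and G. B. Giannakis, ``Bandit online learning with unknown delays,'' AISTATS, 2019; arXiv:1807.03205.
\bibitem{odeyomi} O. T. Odeyomi, ``Unknown delay for adversarial bandit setting with multiple play,'' arXiv:2010.00161, 2020.
\bibitem{russo} D. Russo and B. Van Roy, ``An information-theoretic analysis of Thompson sampling,'' JMLR, vol. 17, 2016.
\bibitem{ryab} A. Ryabchenko, I. Attias, and D. M. Roy, ``A reduction from delayed to immediate feedback for online convex optimization with improved guarantees,'' arXiv:2602.02634, 2026.
\bibitem{sion} M. Sion, ``On general minimax theorems,'' Pacific J. Math., vol. 8, 1958.
\bibitem{thune19} T. S. Thune, N. Cesa-Bianchi, and Y. Seldin, ``Nonstochastic multiarmed bandits with unrestricted delays,'' NeurIPS, 2019.
\bibitem{thune18} T. S. Thune and Y. Seldin, ``Adaptation to easy data in prediction with limited advice,'' NeurIPS, 2018.
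\bibitem{wan21} Y. Wan, W.-W. Tu, and L. Zhang, ``Online strongly convex optimization with unknown delays,'' arXiv:2103.11354, 2021.
\bibitem{wan22} Z. Wan, X. Sun, and J. Zhang, ``Bounded memory adversarial bandits with composite anonymous delayed feedback,'' arXiv:2204.12764, 2022.
\bibitem{zimmert} J. Zimmert and Y. Seldin, ``An optimal algorithm for adversarial bandits with arbitrary delays,'' AISTATS, 2020.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\large\bf Supplementary Document}\end{center}

\section{Proofs for the framework}

We use Sion's theorem \cite{sion} in the following form. Suppose $F(x,y)$ is convex and continuous in $x$ on a compact convex set, and concave and continuous in $y$ on a convex set. Then $\min_x\sup_yF=\sup_y\min_xF$.

\subsection{Proof of Lemma \ref{le.cert}}\label{ap.cert}

Fix $M_0,\dots,M_K$, and take $p$ from Assumption \ref{as.2}. Put $\delta_{ia}=\TV(M_i(a),M_0(a))$ and $x^2=\sum_{i,a}q(i)p(a)\delta_{ia}^2$. By convexity, $\TV(\bar M(a),M_0(a))\le\sum_iq(i)\delta_{ia}$, and the right side has $L^2(p)$ norm at most $x$. Hence $l_{M_0}(p)\le l_{\bar M}(p)+x$, and the right side of Assumption \ref{as.2} is at most $2\sqrt\Gamma x$. The left side of \eqref{eq.cert} is therefore at most
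\[
3\sqrt\Gamma x=\sum_{i,a}w(i,a)\delta_{ia},\qquad\text{where}\quad w(i,a)=3\sqrt\Gamma\,q(i)p(a)\delta_{ia}/x .
\]
This pair satisfies $\sum w^2/(qp)\le9\Gamma$. The pairs obeying that constraint form a compact convex set. The left side minus the right side of \eqref{eq.cert} is affine in $(p,w)$ and concave in the models. Sion's theorem gives one pair that works for all models. \qed

\subsection{Proof of Lemma \ref{le.steady}}\label{ap.steady}

\textbf{Step 1: one law at a time.} The rules form a product of nonempty compact convex sets, one for each finite sequence. This product is compact and convex. The admissible laws of $(q_k)$ are the finitely supported martingale laws, and these form a convex set. Each determines the joint law with $a^*$, since $a^*$ has law $q_{T'-1}$ given the sequence. The quantity $\E[\cV+X/\sqrt\Gamma]$ is linear in the law, and convex and continuous in the rule. By Sion's theorem it suffices to construct a rule for a fixed law. Write $\E_k$ for expectation given $q_0,\dots,q_k$.

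\textbf{Step 2: construction.} A \emph{cell} is a set $I=\{r2^j,\dots,(r+1)2^j-1\}\subset\{0,\dots,T'-1\}$. Denote its last element by $e=e(I)$. Call $I$ \emph{$i$-stable} if $q_e(i)\le2q_k(i)$ for all $k\in I$. Singletons are stable, so the maximal $a^*$-stable cells partition the index set. Let $A_I$ be the event that $I$ is one of them, and put
\[
Q_I(i)=\E_e\big[\mathbf 1\{a^*=i\}\mathbf 1_{A_I}\big],\qquad m_I=\E|Q_I|=\PP(A_I).
\]
Whether $I$ is $i$-stable is known at time $e$. Hence
\[
Q_I\le q_e,\qquad Q_I\le2q_k\ \ (k\in I),\qquad\sum_{I\ni k}\E_kQ_I=q_k .
\]
Let $(P_I,W_I)$ be $|Q_I|$ times a $9\Gamma$-certificate for $Q_I/|Q_I|$, or zero if $Q_I=0$. Then $\sum W_I^2/(Q_IP_I)\le9\Gamma$. Define
\[
p_k=\sum_{I\ni k}\E_kP_I,\qquad w_k=\sum_{I\ni k}\E_kW_I .
\]
Inequality \eqref{eq.cert} is linear in $(q,p,w)$, so it holds for $(q_k,p_k,w_k)$. Exactly $L$ cells contain $k$. By Cauchy--Schwarz and $Q_I\le2q_k$,
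\[
\sum_{i,a}\frac{w_k(i,a)^2}{q_k(i)p_k(a)}\le\sum_{I\ni k}\E_k\sum_{i,a}\frac{W_I(i,a)^2}{q_k(i)P_I(a)}\le18L\Gamma .
\]
Thus $(p_k,w_k)$ is a $\Gamma'$-certificate. On sequences of probability zero, use Lemma \ref{le.cert}.

\textbf{Step 3: few cells are used.} The maximal $a^*$-stable cells are the leaves of a binary tree whose internal nodes are unstable. The minimal internal nodes are disjoint, and every internal node contains one of them. If there are $U$ minimal internal nodes, there are at most $1+LU$ leaves.

Put $\xi_k=\ln(q_{k+1}(a^*)/q_k(a^*))$. Given $a^*,q_0,\dots,q_k$, the mean of $e^{-\xi_k}$ is at most one. Let $R_0=0$ and $R_{k+1}=(R_k+\xi_k)_+$, except that $R_{k+1}$ is reset to zero when this value exceeds $\ln2$. Each unstable cell contains a reset.

The function $\phi(x)=x-1+e^{-x}$ satisfies $0\le\phi(x_+)\le\phi(x)$, and $\E\phi(R_k+\xi_k)\le\E\phi(R_k)+\E\xi_k$. A reset lowers $\phi$ by at least $\phi(\ln2)>1/6$. Therefore $\E U\le6\sum_k\E\xi_k\le6\ln K$, and $1\le\sum_Im_I\le1+6L\ln K$. There are fewer than $2T'$ cells, so concavity of $x\ln(1/x)$ gives
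\begin{equation}\label{eq.cells}
\sum_Im_I\big(2+\ln(K/m_I)\big)\le\big(2+\ln(2KT')\big)\sum_Im_I\lesssim\Lambda^3 .
\end{equation}

\textbf{Step 4: the bound on $\cV$.} Let $\mu^I_k=\mathbf 1\{k\in I\}\E_kP_I$. By subadditivity, $H_J^2\le\sum_IH^2(\mu^I_u,\mu^I_{u'})$ for $J=[u,u']$. Fix $I$, and consider the dyadic pairs of one length. At most two have exactly one endpoint in $I$, and each contributes $m_I$ in expectation.

On $I$, the sequence $\mu^I_k$ is a martingale with entries in $[0,1]$. Since $(\sqrt x-\sqrt y)^2\le x\ln(x/y)-x+y$, a pair with both endpoints in $I$ contributes at most the expected increment of $\sum_a\mu^I(a)\ln\mu^I(a)$. These increments telescope, and by concavity their sum is at most $m_I\ln(K/m_I)$. Summing over $I$ and over the at most $L$ lengths, \eqref{eq.cells} gives $\E\cV\lesssim\Lambda^4$.

\textbf{Step 5: the bound on $X$.} Let $\zeta_I=|W_I(a^*,\cdot)|/(3\sqrt\Gamma\,q_e(a^*))$. By Cauchy--Schwarz, $|W_I|\le3\sqrt\Gamma|Q_I|$ and $\sum_i|W_I(i,\cdot)|^2/Q_I(i)\le9\Gamma|Q_I|$. Hence $\E\zeta_I\le m_I$ and $\E\zeta_I^2\le m_I$. Bayes' formula gives
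\[
\frac{|w_k(a^*,\cdot)|}{q_k(a^*)}=3\sqrt\Gamma\sum_{I\ni k}\E[\zeta_I\mid a^*,q_0,\dots,q_k].
\]
By Doob's inequalities, the maximum over $k$ of the martingale indexed by $I$ exceeds $x$ with probability at most $\min\{1,m_I/x,m_I/x^2\}$. Its mean is thus at most $m_I(2+\ln(1/m_I))$. Now \eqref{eq.cells} gives $\E X\lesssim\sqrt\Gamma\Lambda^3$. \qed

\subsection{Proof of Lemma \ref{le.one}}\label{ap.one}

Work conditionally on $\cF_\tau$, and write $\tilde q=\tilde q_\tau$. Let $\bar M=\E M$ and $M_i=\E[M\mid a^*=i]$, with $M_i=\bar M$ if $\tilde q(i)=0$. Put $\delta_{ia}=\TV(M_i(a),\bar M(a))$. The quantity to be bounded is $\Delta=l_{\bar M}(p)-\sum_i\tilde q(i)l_{M_i}(i)$.

\textbf{Outdated posterior.} Let $r=\min\{q,\tilde q\}$ and $\theta_i=r(i)/q(i)$. Apply \eqref{eq.cert} with $M_0=\bar M$ and the models $\theta_iM_i+(1-\theta_i)\bar M$. This gives
\[
\Delta\le\sum_{i,a}\theta_iw(i,a)\delta_{ia}+\sum_i(q-r)(i)\,l_{\bar M}(i)-\sum_i(\tilde q-r)(i)\,l_{M_i}(i).
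\]
Both $q-r$ and $\tilde q-r$ have mass $\TV(q,\tilde q)$. By Assumption \ref{as.1}, $l_{\bar M}(i)\le l_{\bar M}(\rho)+\eps$ and $l_{M_i}(i)\ge l_{\bar M}(\rho)-\eps-\sum_a\rho(a)\delta_{ia}$. Therefore
\begin{equation}\label{eq.w}
\Delta\le2\eps\,\TV(q,\tilde q)+\sum_{i,a}w'(i,a)\delta_{ia},\qquad w'(i,a)=\theta_iw(i,a)+\tilde q(i)\rho(a).
\end{equation}
Since $\theta_i\le1$ and $\theta_i/\tilde q(i)\le1/q(i)$, we have $\sum w'^2/(\tilde q\rho)\le4\Gamma'+2\le6\Gamma'$.

\textbf{Missing stamp.} Let $\nu_i$ be the law of the report given $a^*=i$, and let $\bar\nu$ be its unconditional law. Put $h_{ia}=H(\nu_i(a,\cdot),\bar\nu(a,\cdot))$, so that $\sum_{i,a}\tilde q(i)h_{ia}^2\le I_\tau$. Let $e_{ia}=\E[|\rho'(a)-\rho(a)|\mid a^*=i]$ and $\bar e_a=\E|\rho'(a)-\rho(a)|$. Then $\|\nu_i(a,\cdot)-\rho(a)M_i(a)\|_1\le e_{ia}$, and likewise for $\bar\nu$ and $\bar M$. We claim that
\[
\rho(a)\delta_{ia}\le2\sqrt{\rho(a)}\,h_{ia}+e_{ia}+\bar e_a .
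\]
This is trivial if $e_{ia}+\bar e_a\ge\rho(a)$. Otherwise $\nu_i(a,\cdot)$ and $\bar\nu(a,\cdot)$ have total mass at most $3\rho(a)$. Their $\ell_1$ distance is then at most $\sqrt{6\rho(a)}\,h_{ia}$, and the claim follows from the triangle inequality.

Insert the claim in \eqref{eq.w}. By Cauchy--Schwarz, the terms with $h_{ia}$ sum to at most $2\sqrt{6\Gamma'I_\tau}\le5\sqrt{\Gamma'I_\tau}$. For the terms with $e_{ia}$, use $w'(i,a)\le\tilde q(i)\big(w(i,a)/q(i)+\rho(a)\big)$. For those with $\bar e_a$, use $\sum_iw'(i,a)\le\sum_iw(i,a)+\rho(a)$. Together they give the last term of the lemma. \qed

\section{Proofs of the upper bounds}

Two facts are used repeatedly. First, any interval of indices is a concatenation of at most $2L$ dyadic pairs. Hence, as in the Rademacher--Menshov inequality,
\begin{equation}\label{eq.chain}
\max_{j\le r\le k}\big(\sqrt{p_r(a)}-\sqrt{p_j(a)}\big)^2\le2L\sum_{[u,u']\subset[j,k]}\big(\sqrt{p_{u'}(a)}-\sqrt{p_u(a)}\big)^2,
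\end{equation}
where the sum is over dyadic pairs.

Second, let report $\tau$ arrive in block $k(\tau)$, and let block $k$ receive $m_k$ reports. Beyond the last block, let $q_k$ be the posterior given the full record, so that Lemma \ref{le.steady} applies. We have $\tilde q_\tau=\E[q_{k(\tau)+1}\mid\cF_\tau]$ and $\E\sum_k\mathrm{KL}(q_{k+1}\|q_k)\le\ln K$. Jensen's inequality and Cauchy--Schwarz give
\begin{equation}\label{eq.lag}
\E\sum_\tau\TV(q_{k(\tau)},\tilde q_\tau)\le\E\sum_km_k\TV(q_k,q_{k+1})\le\Big(\ln K\cdot\E\sum_km_k^2\Big)^{1/2}.
\end{equation}

\subsection{Proof of Theorem \ref{th.total}}\label{ap.total}

We bound the expected regret of SBS under the prior.

\textbf{Step 1: blocks.} Let $b_k$ be the length of block $k$. Let $\sigma_k$ be the number of reports outstanding at its start, so that $\sigma_0=0$ and $\sigma_{k+1}\le b_k/\lambda$. The numbers outstanding at the ends of all slots add up to $\sum_td_t\le D$. After the $b$th slot of block $k$, for $b<b_k$, more than $b/\lambda$ reports are outstanding. Hence $\sum_kb_k(b_k-1)\le2\lambda D$. If $\sigma_{k+1}\ge1$ then $b_k\ge\lambda\ge2$. Also $m_k\le b_k+\sigma_k$. It follows that
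\begin{equation}\label{eq.blocks}
\sum_kb_k^2\le\kappa^{-2},\qquad\sum_km_k^2\le3\kappa^{-2},\qquad\sum_kb_k\sigma_{k+1}\le4D,\qquad\sum_k\sigma_k^2\le\frac{4D}\lambda .
\end{equation}

\textbf{Step 2: decomposition.} Let $Z_k=|z_k|\ge1$. Consider report $\tau$, played in block $j=j(\tau)$ under model $M$ and received in block $k=k(\tau)$. Its slot contributes $l_M(\rho_j)-l_M(a^*)$ to the regret. If $Z_k>2$, this is at most $\eps(Z_k-1)$. Otherwise $\rho_k\ge p_k/2$ and $\TV(\rho_k,p_k)\le Z_k-1$, and the contribution is at most
\[
\|\rho_j-\rho_k\|_1+\eps(Z_k-1)+l_M(p_k)-l_M(a^*).
\]
Apply Lemma \ref{le.one} with $(q_k,p_k,w_k,\rho_k)$, and let $g_k$ be the function $g$ of that lemma plus one. By \eqref{eq.info}, \eqref{eq.lag} and \eqref{eq.blocks},
\begin{equation}\label{eq.dec}
\E\,\mathrm{Reg}_T\lesssim\sqrt{\Gamma'T\ln K}+\frac{\eps\sqrt{\ln K}}\kappa+\eps\,\E A_1+\E A_2,
\end{equation}
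where
\[
A_1=\sum_km_k(Z_k-1),\qquad A_2=\sum_{\tau:\,Z_k\le2}\sum_ag_k(a)\,|\rho_j(a)-\rho_k(a)|.
\]

\textbf{Step 3: the cost of slow decay.} If $z_k(a)>p_k(a)$, the maximizing $j$ has $p_j(a)>2p_k(a)$. Then $p_j(a)\le12(\sqrt{p_j(a)}-\sqrt{p_k(a)})^2$. By \eqref{eq.chain},
\[
Z_k-1\le24L\sum_{J=[u,u']:\,u'\le k}\frac{H_J^2}{2+\kappa(t_k-t_{u'})}.
\]
By \eqref{eq.blocks}, all $b_k$ and $\sigma_k$ are at most $1/\kappa$. So the blocks $k\ge u'$ with $t_k-t_{u'}\le x$ together receive at most $x+2/\kappa$ reports. Summing over dyadic ranges of $x$ gives $\sum_{k\ge u'}m_k/(2+\kappa(t_k-t_{u'}))\lesssim\Lambda/\kappa$. Thus $A_1\lesssim\Lambda^2\cV/\kappa$, and $\E A_1\lesssim\Lambda^6/\kappa$.

\textbf{Step 4: the mismatch of one report.} Only reports with $j<k$ contribute to $A_2$. For such a report let $s_\tau=t_k-t_j$ and $\delta_\tau(a)=\max_{j\le r\le k}|\sqrt{p_r(a)}-\sqrt{p_j(a)}|$. For each arm, omitted from the notation,
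\begin{equation}\label{eq.z}
|z_j-z_k|\le\kappa s_\tau z_k+3\delta_\tau\sqrt{z_k}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $z_k>z_j$, then $z_k\le\max_{j\le r\le k}p_r$ and $z_j\ge p_j$. So $\sqrt{z_k}-\sqrt{z_j}\le\delta_\tau$.
\item If $z_k\le z_j$ and $z_j>p_j$, the index that defines $z_j$ also gives $z_j\le(1+\kappa s_\tau)z_k$.
\item If $z_k\le z_j=p_j$, then $z_j\le(2+\kappa s_\tau)z_k$ and $\sqrt{z_j}-\sqrt{z_k}\le\delta_\tau$. So
$z_j-z_k\le\kappa s_\tau z_k+\min\{z_j,2z_k\}-z_k\le\kappa s_\tau z_k+(1+\sqrt2)\delta_\tau\sqrt{z_k}$.
\end{itemize}
Now $\rho_j-\rho_k=\big(z_j-z_k+(Z_k-Z_j)\rho_k\big)/Z_j$. If $Z_k\le2$, then \eqref{eq.z} and its sum over the arms give
\[
|\rho_j(a)-\rho_k(a)|\le\big(4\kappa s_\tau+5\|\delta_\tau\|_2\big)\rho_k(a)+5\delta_\tau(a)\sqrt{\rho_k(a)} .
\]
Put $V_k=\mathbf 1\{Z_k\le2\}\sum_a\rho_k(a)g_k(a)^2$. Since $\sum_a\rho_k(a)g_k(a)\le X+\sqrt{\Gamma'}+3$,
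\begin{equation}\label{eq.A2}
A_2\le4\kappa\big(X+\sqrt{\Gamma'}+3\big)\sum_{\tau:j<k}s_\tau+10\sum_{\tau:j<k}\|\delta_\tau\|_2\sqrt{V_k}.
\end{equation}

\textbf{Step 5: summing the mismatches.} We have $\sum_\tau s_\tau=\sum_kb_k\sigma_{k+1}\le4D$. The first term of \eqref{eq.A2} therefore has mean $\lesssim\Lambda^4\kappa D\sqrt\Gamma\le\Lambda^4\sqrt{\Gamma D/\lambda}$.

For the second term we apply Cauchy--Schwarz with weights $\sigma_k$. At most $\sigma_k$ reports with $j<k$ arrive in block $k$. At the start of that block, $\sigma_k$ is known and $a^*$ has law $q_k$. The certificate bound and $\rho_k\ge p_k/2$ then show that $V_k$ has conditional mean $\lesssim\Gamma'$. Hence
\[
\E\sum_{\tau:j<k}\sigma_kV_k\le\E\sum_k\sigma_k^2V_k\lesssim\Gamma'D/\lambda .
\]
Next, \eqref{eq.chain} gives $\|\delta_\tau\|_2^2\le2L\sum_{J\subset[j,k]}H_J^2$. Fix $J$, and list the reports with $J\subset[j,k]$ in order of arrival. For the $r$th from last, $\sigma_k\ge r$, because it and all later ones are outstanding when its block starts. Thus
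\[
\sum_{\tau:j<k}\frac{\|\delta_\tau\|_2^2}{\sigma_k}\le2L(1+\ln T)\,\cV .
\]
Combining these bounds, $\E A_2\lesssim\Lambda^4\sqrt{\Gamma D/\lambda}$.

Finally, $\sqrt{\Gamma D/\lambda}\le\Gamma^{1/4}\sqrt{\eps D}$ and $\eps/\kappa\le\sqrt T+2\Gamma^{1/4}\sqrt{\eps D}$. Substituting in \eqref{eq.dec} proves the bound for every prior, and hence the theorem. \qed

\subsection{Proof of Theorem \ref{th.max}}\label{ap.max}

Run RRS, and let $p^{(c)}$ be the sampling distribution in period $c$. Let $S_c$ be the set of slots whose reports arrive in period $c$. These slots lie in periods $c-1$ and $c$. Put $Y_c=\sum_{t\in S_c}\big(l_{M_t}(p^{(c-1)})-l_{M_t}(a^*)\big)$. Then
\[
\E\,\mathrm{Reg}_T\le\eps\bar d+\sum_{c\ge2}\E Y_c+\eps\bar d\;\E\sum_{c\ge2}\TV(p^{(c-1)},p^{(c)}).
\]
The last sum is at most $\sqrt{\cV T/\bar d}$, so that term is $\lesssim\eps\Lambda^2\sqrt{\bar dT}$.

The variable $Y_c$ is independent of coin $c$, so $\E Y_c=2\E[Y_c\mathbf 1\{\text{coin $c$ is tails}\}]$. On tails, every report arriving in period $c$ was drawn from the current $p_k$. Lemma \ref{le.one} then applies with $\rho'=\rho=p_k$, and its last term vanishes. By \eqref{eq.info} and \eqref{eq.lag},
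\[
\sum_{c\ge2}\E Y_c\lesssim\sqrt{\Gamma'T\ln K}+\eps\Big(\ln K\cdot\E\sum_km_k^2\Big)^{1/2}.
\]
There are at most $2T/\bar d$ blocks. The number of periods in each is dominated by a geometric variable of mean two, and a period receives at most $2\bar d$ reports. So $\E\sum_km_k^2\lesssim\bar dT$. \qed

\subsection{Proof of Proposition \ref{pr.st}}\label{ap.st}

Add the stamp of report $\tau$ to $\cF_\tau$. Let $q_u$ now be the posterior just after $u$ reports have been read, with $q_u=q_T$ for $u>T$. In each slot, sample from a certificate for the latest $q_u$.

Suppose report $\tau$ was played when $u(\tau)$ reports had been read, and put $s_\tau=\tau-u(\tau)\ge1$. Counting outstanding reports as in \cite{li} gives $\sum_\tau s_\tau=T+\sum_td_t$. The sampling distribution of the report is now $\cF_\tau$-measurable, so Lemma \ref{le.one} applies with $q=q_{u(\tau)}$ and $\rho'=\rho=p$. By Jensen's inequality,
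\[
\E\,\mathrm{Reg}_T\lesssim\sqrt{\Gamma'T\ln K}+\eps\,\E\sum_\tau H(q_{u(\tau)},q_\tau).
\]
Apply \eqref{eq.chain} to $(q_u)$. For each dyadic pair $J$, the reports with $J\subset[u(\tau),\tau]$ have $\sum1/s_\tau\le1+\ln T$. Moreover $\E\sum_{[u,u']}H^2(q_u,q_{u'})\le L\ln K$. So $\E\sum_\tau H^2(q_{u(\tau)},q_\tau)/s_\tau\lesssim\Lambda^4$. By Cauchy--Schwarz, the last sum in the display has mean $\lesssim\Lambda^2\sqrt{T+D}$. \qed

\section{Proofs for the lower bound}

Notation in this appendix is independent of Appendices A and B. Let
\[
f(c)=8\cos^2\big(4\pi(c-\tfrac12)\big),\qquad c\in[\tfrac38,\tfrac58],
\]
and let $f=0$ elsewhere. This density satisfies $\int((\sqrt f)')^2=16\pi^2$. Hence $\int f'^2/f=64\pi^2$ and $H(f(\cdot+\alpha),f)\le4\pi|\alpha|$.

\subsection{Two auxiliary lemmas}

The first is a weak form of the known chain rule for Hellinger distance.

\begin{lemma}\label{le.seq}
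Let $P,Q$ be laws of a finite random sequence. Let $h_i$ be the Hellinger distance between their conditional laws for term $i$ given the earlier terms. Then $\TV(P,Q)\le3(\E_P\sum_ih_i^2)^{1/3}$.
\end{lemma}
\begin{proof}
Let $s=\E_P\sum_ih_i^2$. We may assume $0<s<1$. Put $\eta=s^{2/3}$. Let $Q'$ follow $Q$ until the first $i$ with $h_1^2+\dots+h_i^2>\eta$, and follow $P$ from that term on. Backward induction shows that the Hellinger affinity of $P$ and $Q'$ is at least $1-\eta/2$. So $\TV(P,Q')\le\sqrt\eta$. The switch occurs with $P$-probability at most $s/\eta$. Hence $\TV(Q',Q)\le s/\eta+\sqrt\eta$.
\end{proof}

The second says that two groups of reports with random loss levels and different arm frequencies hide any small change of the loss counts.

\begin{lemma}\label{le.mask}
Let $m\ge5$. Let $N_{11},N_{22}\in[0.6m,2m]$ and $N_{12},N_{21}\in[0,0.4m]$ be integers. Draw $c_1,c_2$ independently from $f$. Given these, let $\Xi(a)=\mathrm{Bin}(N_{1a},c_1)+\mathrm{Bin}(N_{2a},c_2)$ for $a=1,2$, with all four binomials independent. Then for every $r\in\mathbb Z^2$, the laws of $\Xi+r$ and $\Xi$ are at Hellinger distance $\lesssim\|r\|_2/m$.
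\end{lemma}
\begin{proof}
Let $P_c$ be the mass function of $\Xi$ given $c=(c_1,c_2)$, and let $P=\E P_c$. Put $\nabla_aP(y)=P(y)-P(y-e_a)$. When $N_{ia}\ge1$, let $P_c^{ia}$ be the mass function with $N_{ia}$ reduced by one. Then $P_c=P_c^{ia}-c_i\nabla_aP_c^{ia}$ and $\partial_{c_i}P_c=-\sum_aN_{ia}\nabla_aP_c^{ia}$. Combining these and integrating by parts in $c_i$ gives
\begin{equation}\label{eq.stein}
\sum_aN_{ia}\nabla_aP=\E\Big[\frac{f'(c_i)}{f(c_i)}P_c\Big]-\sum_aN_{ia}\,\E\big[c_i\nabla_a^2P_c^{ia}\big],\qquad i=1,2 .
\end{equation}
Let $R(y)=P(y)+P(y-e_1)+P(y-e_2)$ and $\|\varphi\|_R^2=\sum_y\varphi(y)^2/R(y)$. By Cauchy--Schwarz, the first term on the right has norm at most $8\pi$.

For the second term, let $B_N$ be the $\mathrm{Bin}(N,x)$ mass function. Then $(N+2)(N+1)\nabla^2B_N=\partial_x^2B_{N+2}$. Moreover $\partial_x^2B_{N+2}/B_{N+2}=2\sum_{j<j'}\xi_j\xi_{j'}$, where the scores $\xi_j$ of the $N+2$ trials are independent, centered, and of variance $1/(x(1-x))$. Therefore
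\[
\sum_y\frac{(\nabla^2B_N(y))^2}{B_{N+2}(y)}=\frac2{(N+2)(N+1)x^2(1-x)^2}.
\]
In coordinate $a$, $P_c^{ia}$ has a convolution factor $B_N$ with $x=c_a$ and $N\ge0.6m-1$. Replacing this factor by $B_{N+2}$ gives a mass function bounded by
\[
P_c^{ia}(y)+P_c^{ia}(y-e_a)+P_c^{ia}(y-2e_a)\le3\big(P_c(y)+P_c(y-e_a)\big).
\]
The function $(u,v)\mapsto u^2/v$ is jointly convex. Convolving and averaging over $c$ therefore gives $\|\E[c_i\nabla_a^2P_c^{ia}]\|_R\lesssim1/m$.

So the left side of \eqref{eq.stein} has norm $\lesssim1$. Diagonal dominance of $(N_{ia})$ yields $\max_a\|\nabla_aP\|_R\lesssim1/m$. Finally, comparing the largest and smallest of the three terms of $R(y)$ shows that
\[
\big(\sqrt{P(y)}-\sqrt{P(y-e_a)}\big)^2\le6\,\frac{(\nabla_1P(y))^2+(\nabla_2P(y))^2}{R(y)} .
\]
This proves the lemma for $r=e_a$. The triangle inequality gives the general case.
\end{proof}

\subsection{Proof of Theorem \ref{th.low}}\label{ap.low}

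The constants are chosen in this order: $B\ge1$ large, then $\eps_0$ small, then $C$ large. We may assume $\eps\le\eps_0$. For larger $\eps$, the result for ${\cal B}_{\eps_0}\subset{\cal B}_\eps$ applies after adjusting $c$ and $C$.

Let $n=2^h\in[1/\eps,2/\eps)$. Let $b$ be a multiple of $10^4$, to be fixed in Step 1. Put $W=nb$ and $m=\eps b$.

\textbf{Step 1: a random oblivious instance.} Play starts with three consecutive phases $\Phi_1,\Phi_2,\Phi_3$, of lengths $W/10^4$, $W/100$ and $W$. Afterwards both arms have mean $1/2$ and there is no delay. Phase $\Phi_3$ consists of $n$ blocks of $b$ slots.

\emph{Nodes and windows.} For $0\le\ell\le h$, the \emph{nodes} of level $\ell$ are the $2^\ell$ consecutive segments of $\Phi_3$ of length $2^{-\ell}W$. They form a binary tree. The \emph{window} of such a node consists of the $2^{-\ell}W/100$ slots just before it. In particular, the window of the root is $\Phi_2$.

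Each node of level $h$ is a block. It has one child of level $h+1$, which is the same block, and whose window is that block itself. By convention, the window of the root's parent is $\Phi_1$.

\emph{Groups.} A \emph{group} $G$ has an origin window $O_G$, a set of release blocks, and a size $s_G$.
\begin{itemize}
\item Each node of level $\ell\le h+1$ has two \emph{main groups}. Their origins are the node's window and its parent's window. Their release blocks are the blocks of the node, and $s_G=Bm\,2^{3\ell/4}$.
\item Each block has two \emph{mask groups}, with origins $\Phi_1$ and $\Phi_2$. They are released in that block only, and $s_G=m$.
\end{itemize}
Every group receives an independent loss level $c_G\sim f$.

\emph{Types.} Each slot $t$ of the three phases independently receives a type. It is a \emph{signal} slot with probability $1/2$. For each $G$ with $t\in O_G$ and each release block $k$ of $G$, it has type $(G,k)$ with probability $s_G/|O_G|$. Otherwise it is a \emph{filler} slot.

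These probabilities are valid. A group has at most $10^4|O_G|/b$ release blocks. A slot lies in the origins of at most three main groups per level, and of at most $n$ mask groups. The group types therefore have total probability $\lesssim B\eps n^{3/4}\lesssim B\eps^{1/4}$, which is at most $1/2$ if $\eps_0$ is small.

\emph{Losses and delays.} Given parameters $\theta_1,\theta_2,\theta_3\in\{-1,0,1\}$, the mean losses of the two arms are
\[
(c_G,c_G)\ \text{ for type }(G,k),\qquad(\tfrac12+\theta_i\eps,\tfrac12)\ \text{ for signal slots of }\Phi_i,\qquad(\tfrac12,\tfrac12)\ \text{ for fillers.}
\]
A report of type $(G,k)$ arrives at the end of block $k$. Signal and filler reports arrive without delay in $\Phi_1$ and $\Phi_2$, and at the end of their own block in $\Phi_3$.

\emph{Total delay.} Level $\ell$ has $2n$ types $(G,k)$. Each occurs $s_G$ times on average, with delays $\lesssim2^{-\ell}W$. Its expected total delay is thus $\lesssim B\eps W^22^{-\ell/4}$. The mask groups contribute $\lesssim\eps W^2$, and the other slots at most $Wb\le\eps W^2$. So the expected total delay is at most $C_1B\eps W^2$, for a universal $C_1\ge2$.

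Choose the largest admissible $b$ with $W\le W_0/\sqrt{2C_1B}$. Then the phases fit in the horizon, and $W\gtrsim W_0/\sqrt B$. The total delay has mean at most $D/2$, and is a sum of independent terms bounded by $2W$. By Chebyshev's inequality it exceeds $D$ with probability at most $4W/D$. The regret of any of these instances is at most $2\eps W$. Instances that violate the budget therefore contribute at most $8\eps W^2/D\le8$ to the expected regret.

Since $\eps W$ is large by \eqref{eq.large}, it suffices to show the following: every algorithm has expected regret $\gtrsim\eps W$ on the random instance, for some $(\theta_1,\theta_2,\theta_3)$.

\textbf{Step 2: forcing two different frequencies.} Fix an algorithm. For a set $O$ of slots, let $x(O)$ be the fraction of them in which arm 1 is played. The type of a slot is independent of the action in that slot. Hence, if $\theta_i\ne0$ and all later parameters vanish, comparison with the better arm of $\Phi_i$ gives
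\begin{equation}\label{eq.force}
\E\,\mathrm{Reg}_T\ge\frac\eps2\Big(\E\big[\text{plays of the worse arm in }\Phi_i\big]-\sum_{j<i}|\Phi_j|\Big).
\end{equation}
Take $\theta_1=-1$. If $\PP(x(\Phi_1)<2/3)\ge0.1$, then \eqref{eq.force} with $(-1,0,0)$ gives regret at least $\eps|\Phi_1|/60$, and we are done. Next take $\theta_2=1$. If $\PP(x(\Phi_2)>1/3)\ge0.1$, then $(-1,1,0)$ gives regret at least $\eps|\Phi_2|/100$, and we are done. So we may fix $\theta_1=-1$ and $\theta_2=1$, and assume that
\[
{\cal E}=\{x(\Phi_1)\ge2/3,\ x(\Phi_2)\le1/3\}\quad\text{has probability at least }0.8 .
\]
We refer to the choice $\theta_3=\theta$ as \emph{world $\theta$}.

\textbf{Step 3: the gap as a change of common levels.} Put $u(x)=(x,1-x)$ and $v(x)=(x^2,-(1-x)^2)$. Direct computation gives
\[
(x,0)=v(x)+(1-x)u(x),\qquad v(x')-v(x)=(x'-x)\big(u(x)+u(x')\big),
\]
\[
v(x)=(2x-1)u(x)+x(1-x)\,\frac{u(x')-u(x)}{x'-x}\qquad(x'\ne x).
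\]
Consider a node of level $\ell$. Let $x_\ell$ and $x_{\ell-1}$ be the frequencies in its window and in its parent's window. On ${\cal E}$, give its two main groups the following coefficients $\gamma_G$:
\[
\begin{array}{l|l|l}
 &\text{origin: parent's window}&\text{origin: own window}\\\hline
\ell=0&\beta:=x_0(1-x_0)/(x_{-1}-x_0)&2x_0-1-\beta\\
1\le\ell\le h&x_\ell-x_{\ell-1}&x_\ell-x_{\ell-1}\\
\ell=h+1&x_{h+1}-x_h&1-x_h
\end{array}
\]
All coefficients satisfy $|\gamma_G|\le2$. Each is determined by the learner's actions before any report of $G$ arrives. Along the path from the root to block $k$, the three identities telescope to
\begin{equation}\label{eq.tele}
\sum_{G\text{ main, released in }k}\gamma_G\,u\big(x(O_G)\big)=\big(x(\text{block }k),\,0\big).
\end{equation}
For $\theta=\pm1$, define the shifts $\alpha_G=-\theta m\gamma_G/(2s_G)$. At level $\ell$ they satisfy $|\alpha_G|\le m/s_G=2^{-3\ell/4}/B$.

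\textbf{Step 4: world $\theta$ is close to world $0$.} We compare the laws of an extended transcript. It starts with the learner's random seed. It then lists, in order of time, each action, the type of its slot, and the reports that arrive before $\Phi_3$. If ${\cal E}$ fails, it stops after $\Phi_2$. Otherwise it continues with the actions and types in $\Phi_3$, and adds two items at the end of each block $k$:
\begin{itemize}
\item[(a)] for each main group whose first release block is $k$, a value $\tilde c_G$, equal to $c_G$ in world $0$ and to $c_G-\alpha_G$ in world $\theta$;
\item[(b)] the vector $Y_k\in\mathbb Z^2$ that counts, for each arm, the arriving reports with loss one.
\end{itemize}
The transcript determines everything the learner has seen. Only items (a) and (b) have different conditional laws in the two worlds. We apply Lemma \ref{le.seq}, with $P$ the law in world $0$.

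\emph{Item (a).} The level $c_G$ is independent of the earlier transcript, while $\alpha_G$ is determined by it. The squared Hellinger distances therefore sum to at most
\[
16\pi^2\sum_G\alpha_G^2\le32\pi^2B^{-2}\sum_{\ell\ge0}2^{-\ell/2}\lesssim B^{-2}.
\]

\emph{Item (b).} Given the earlier transcript, $Y_k=S+\Xi$. Here $\Xi$ comes from the two mask groups of block $k$, and $S$ from the other reports. The vector $\Xi$ is independent of $S$, and has the same conditional law in both worlds.

The vector $S$ is a sum of independent Bernoulli variables. In world $\theta$, their means are larger by $\theta\eps$ for signal slots with arm 1, and by $\alpha_G$ for slots of a main group $G$. All these means lie in $[0,1]$ for large $B$. Couple the two versions monotonically, term by term and independently of $\Xi$, and let $r=S^\theta-S^0$.

Let $U_G\in\mathbb Z^2$ count the plays of each arm in slots of type $(G,k)$. Let $U$ count the plays of arm 1 in signal slots of block $k$. The type of a slot is independent of the transcript before it. Hence the following differences are martingale sums, and
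\begin{equation}\label{eq.mart}
\E\big\|U_G-s_G\,u(x(O_G))\big\|_2^2\le s_G,\qquad\E\big(U-\tfrac b2\,x(\text{block }k)\big)^2\le b .
\end{equation}
The conditional mean of $r$ is $\theta\eps(U,0)+\sum_G\alpha_GU_G$, summed over the main groups released in $k$. By \eqref{eq.tele}, this vanishes if $U$ and $U_G$ are replaced by their centering terms in \eqref{eq.mart}. By Minkowski's inequality, its $L^2$ norm on ${\cal E}$ is at most
\[
\eps\sqrt b+\sum_G\frac m{s_G}\sqrt{s_G}\lesssim\sqrt m .
\]
The conditional variances of the two coordinates of $r$ add up to at most $\eps U+\sum_G|\alpha_G||U_G|$, whose mean is $\lesssim mh$. Thus $\E[\mathbf 1_{\cal E}\|r\|_2^2]\lesssim mh$.

The first bound in \eqref{eq.mart} also holds for the mask groups. On ${\cal E}$, their arm counts satisfy the hypothesis of Lemma \ref{le.mask} unless one of them deviates by more than $m/15$. This has probability $\lesssim1/m$, and $H^2\le2$ always. By joint convexity and Lemma \ref{le.mask}, item (b) has expected squared Hellinger distance $\lesssim h/m$.

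Summing over the $n$ blocks, the total in Lemma \ref{le.seq} is
\[
\lesssim\frac1{B^2}+\frac{nh}m\lesssim\frac1{B^2}+\frac{\sqrt B\,\ln(2/\eps)}{\eps^3W_0}\le\frac1{B^2}+\frac{\sqrt B}C .
\]
Choose $B$, and then $C$, so that the transcripts of worlds $\theta$ and $0$ are within total variation $0.1$, for both $\theta=\pm1$.

\textbf{Step 5: conclusion.} The variables $\mathbf 1_{\cal E}x(\Phi_3)$ and $\mathbf 1_{\cal E}(1-x(\Phi_3))$ are $[0,1]$-valued functions of the transcript. Hence
\[
\E_{\theta=1}\big[x(\Phi_3)\big]+\E_{\theta=-1}\big[1-x(\Phi_3)\big]\ge\PP({\cal E})-0.2\ge0.6 .
\]
In one of these two worlds, the worse arm is played at least $0.3W$ times in $\Phi_3$ on average. By \eqref{eq.force}, the expected regret there is at least $\eps W/8$. \qed

\subsection{Proof of Corollary \ref{co.two}}\label{ap.cor}

The upper bounds follow from Theorem \ref{th.total} and Proposition \ref{pr.st} with $\Gamma=2$, together with the trivial bound $\eps T$.

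The classical $\Omega(\sqrt T)$ lower bound without delays uses two Bernoulli arms with a gap of order $T^{-1/2}$. It applies here because $\eps\ge T^{-1/2}$ under \eqref{eq.large}. With Theorem \ref{th.low}, this gives the lower bound on ${\cal R}$.

For ${\cal R}^{\rm st}$, let $t_0=\min\{T,\lfloor\sqrt D\rfloor\}$. Make a uniformly random arm better by $\eps$ in the first $t_0$ slots, and make the arms equal afterwards. Withhold the first $t_0$ reports until the end of slot $t_0$. The total delay is at most $D$, and the expected regret is $\eps t_0/2$. \qed

\end{document}
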